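# Delay Limits of Wireless Federated Learning with Downlink Power Control Based on Martingale Duality and Strong Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. computed the delay distribution of wireless federated learning (FL) when the model is broadcast at fixed power. We determine how far causal downlink power control can reduce the mean delay. We assume ideal rateless coding and i.i.d. block fading with a density and a finite mean. The payload takes $n\to\infty$ slots at one user's mean rate, and the number of users $K\ge2$ is at most polynomial in $n$. Matching lower and upper bounds give the least mean broadcast delay to within $\tilde O(n^{2/5})$ slots. For $K\ge n^{2/5}$, it is, to this accuracy,
$$\min_d\big\{d-c\ln\Pr\{\text{the fixed-power broadcast ends by slot }d\}\big\},$$
where $c$ is an explicit constant. The excess over the ergodic capacity bound is $o(\sqrt n)$ if and only if $K=o(\sqrt n)$. We then add an independent fixed-power uplink. For $K=\lceil n^\alpha\rceil$ with $\alpha>1/2$, and under a per-slot average power constraint, we find the optimal coefficient of $\sqrt{n\ln n}$ in the one iteration delay. It improves on fixed power exactly when $\alpha$ is below an explicit threshold.

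**Index Terms.** Wireless federated learning, delay analysis, rateless broadcast, power control, converse bounds, Föllmer drift.

## I. Introduction

In wireless FL, a base station (BS) repeatedly sends a model to many users and collects their updates. Each iteration waits for its slowest user. Fading creates such stragglers even when all users have the same channel statistics.

Li et al. [1] analyzed this delay for transmissions that span many fading blocks. They considered a synchronous downlink, which follows the worst channel in each slot, and a faster asynchronous downlink based on rateless coding. They approximated both delay distributions at fixed power and suggested using them to improve resource efficiency. Power control is a natural way to do so, but a broadcast has only one power for all $K$ users. A rule that favors one straggler slows everyone else.

Several related problems have been studied. Gopala and El Gamal [2] derived scaling laws for worst-user and incremental-redundancy multicast without power adaptation. Sun et al. [3] studied scheduling for rateless multicast, and Wei and Neely [4] treated delay-optimal power control for a single rateless link. Recent FL papers consider rateless model broadcast [5] and fractional power control for aggregation [6].

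The closest result is due to Trillingsgaard et al. [7]. For two-user discrete memoryless broadcast channels, they showed that full feedback removes the square-root penalty of variable-length coding. Their encoder slightly favors the lagging receiver, and we use the same idea. Brownian control limits have also been found for high-dimensional online vector balancing [8], [9], and [8] uses the Föllmer drift.

To our knowledge, the optimal second-order delay of a power-controlled broadcast to a growing number of users has not been determined. We show that it is encoded in the left tail of the fixed-power distribution studied in [1]. The contributions are as follows.

- For $K$ between $n^{1/3}$ and any fixed power of $n$, we reduce the least mean one iteration delay to a Gaussian integral, with an explicit error. The lower bound covers every causal policy that observes the downlink and meets a per-slot average power constraint.
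- For the downlink alone, we find the exact $\sqrt n$ term for every polynomially bounded $K\ge2$, also under a long-term power constraint. The straggler penalty can be made $o(\sqrt n)$ precisely when $K=o(\sqrt n)$.
- With the uplink included and $K=\lceil n^\alpha\rceil$, $\alpha>1/2$, we find a second threshold. Beyond it, the asynchronous scheme of [1] is optimal among these policies up to $o(\sqrt{n\ln n})$.

Section II describes the model, and Section III states the delay limits. Section IV evaluates the constants for Rayleigh fading, and Section V concludes. The main proofs are in the appendices.

## II. System Model

We use the single-antenna system of [1] and measure delay in slots of length $T_0$.

### A. Federated Learning Model

In each iteration, the BS sends the same $S$ nats to all $K$ users, and each user returns $S$ nats. The next iteration begins when every update has arrived. The number of iterations $N$ has a finite mean and is independent of the channels and of the power policy.

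### B. Transmission and Computation Model

Let $\gamma_{k,t}$ be the downlink signal-to-noise ratio (SNR) of user $k$ in slot $t$ at nominal power. These are i.i.d. copies of a variable $\gamma\ge0$ with a density and a finite mean. If the BS uses $p_t$ times the nominal power, the downlink delay of user $k$ under ideal rateless coding is
$$D_k=\min\Big\{d:\sum_{t=1}^d\ln(1+p_t\gamma_{k,t})\ge L\Big\},\qquad L=\frac{S}{B_{\rm dl}T_0},\tag{1}$$
where $B_{\rm dl}$ is the downlink bandwidth. We write $D=(D_1,\dots,D_K)$ and $D_{\max}=\max_kD_k$.

Let $\mu$ and $\sigma^2$ be the mean and variance of $\ln(1+\gamma)$. Put $a=\gamma/(1+\gamma)$, $a_0=\mathbb Ea$, $b=\mathbb Ea^2$ and $v=\operatorname{Var}a$. Define
$$n=\frac L\mu,\qquad s=\frac\sigma\mu,\qquad \beta=\frac v{b\mu},\qquad c=\frac{s^2}\beta=\frac{\sigma^2b}{\mu v}.\tag{2}$$

As in [1], computation time is neglected. The uplink delays $U_k\ge0$ are i.i.d. and independent of the downlink and of the policy. We assume that
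$$\big(\mathbb E|U_1-\mathbb EU_1|^j\big)^{1/j}\le C_0(\sqrt{nj}+j),\qquad j\ge2.\tag{3}$$
This allows $U_k=0$. By Bernstein's inequality, it also covers the fixed-power frequency-division uplink of [1].

Throughout, $n\to\infty$ and $2\le K\le n^\kappa$ for a fixed $\kappa$. Constants, written $C$, depend only on $\kappa$, $C_0$ and the fixed channel parameters. The notation $\tilde O$ hides a power of $\ln n$. Vector norms are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$, and $\Phi$ is the standard normal distribution function.

### C. Delay in Different Downlink Schemes

*1) Fixed-Power Schemes:* The asynchronous scheme of [1] has $p_t=1$. Each user starts uploading as soon as it decodes, so the one iteration delay is
$$T=\max_k(D_k+U_k).$$
We mark the delays of this scheme with the superscript "fix". The synchronous scheme replaces $\gamma_{k,t}$ in (1) by $\min_j\gamma_{j,t}$, so it is never faster at the same powers.

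*2) Power-Controlled Scheme:* Let $\mathcal F_t$ be generated by all downlink SNRs and by the BS's independent random seeds, up to and including slot $t$. A policy chooses an $\mathcal F_t$-measurable $p_t\ge0$. We consider two constraints:
$$\mathbb E[p_t\mid\mathcal F_{t-1}]\le1\quad\text{for every }t,\tag{P1}$$
$$\mathbb E\sum_{t\le D_{\max}}p_t\le\mathbb ED_{\max}<\infty.\tag{P2}$$
The per-slot constraint (P1) averages over the current fading. When $\mathbb ED_{\max}<\infty$, it implies the long-term constraint (P2). Neither limits the peak power.

Let $T^*$ be the infimum of $\mathbb ET$ under (P1). Let $D^*$ be the infimum of $\mathbb ED_{\max}$ under either constraint; our results on $D^*$ hold for both. The ergodic multicast capacity is
$$R_K=\max\Big\{\mathbb E\,\frac1K\sum_k\ln(1+p\gamma_k):\ p=p(\gamma_1,\dots,\gamma_K)\ge0,\ \mathbb Ep\le1\Big\}.$$

## III. Delay Limits in Wireless FL Systems

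We first treat one iteration, then solve the downlink problem explicitly, and finally return to the overall delay.

### A. One Iteration Delay of the Power-Controlled Scheme

The first lemma describes what can be done in a single slot. Note that $\ln(1+(1+u)\gamma)=\ln(1+\gamma)+\ln(1+ua)$. Put $\psi(u)=\min\{u^2,|u|\}$.

**Lemma 1.** Let $u\ge-1$ be an integrable, possibly randomized function of the $K$ SNRs of one slot, and let $r_k=\mu^{-1}\mathbb E\ln(1+ua_k)$. For every probability vector $w$,
$$w\cdot r\le\frac{a_0}\mu\mathbb Eu+C|w|_2^2-\frac1C\mathbb E\psi(u),\tag{4}$$
$$w\cdot r\le\frac{a_0}\mu\mathbb Eu+\frac\beta2|w|_2^2+C|w|_\infty^{3/2}.\tag{5}$$
Conversely, define $u^w$ by clipping $b^{-1}\sum_kw_k(a_k-a_0)$ to $[-\frac14,\frac14]$ and subtracting the mean of the result. This rule gives
$$r_k=\beta w_k-\frac\beta2|w|_2^2+O\big(|w|_\infty^{3/2}\big).\tag{6}$$

*Proof:* See Appendix A. ∎

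Thus a weight $w_k$ brings user $k$ a linear gain, while all users pay the same quadratic cost. Uniform weights give
$$R_K=\mu\Big(1+\frac\beta{2K}+O(K^{-3/2})\Big).\tag{7}$$

To choose the weights, let $B_t$ be a standard $K$-dimensional Brownian motion and define
$$G(x)=\mathbb E\max_k(x_k+U_k),\qquad \mathcal V=-c\ln\mathbb E\,e^{-G(sB_n)/c}.\tag{8}$$
Then $\mathbb ET=\mathbb EG(D)$. The function $G$ is convex, symmetric and nondecreasing, and $G(x+y\mathbf 1)=G(x)+y$. Hence it is 1-Lipschitz for $|\cdot|_\infty$, and its gradient is a probability vector wherever it exists.

**Lemma 2.** There are probability vectors $(w_t)_{0\le t<n}$, adapted to $B$, such that $X_t=sB_t-\beta\int_0^tw_{t'}\,dt'$ and $W=\nabla G(X_n)$ satisfy
$$\mathcal V=\mathbb EG(X_n)+\frac\beta2\int_0^n\mathbb E|w_t|_2^2\,dt,\tag{9}$$
$$w_t=\mathbb E[W\mid B_{t'},\ t'\le t],\tag{10}$$
$$\big(\mathbb E|w_t|_\infty^{2\ln n}\big)^{1/(2\ln n)}\le C\Big(\frac1K+\sqrt{\frac{\ln n}{n-t}}\Big).\tag{11}$$

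*Proof:* See Appendix B. ∎

Identities (9) and (10) are classical properties of the Föllmer drift [10], [11]. Estimate (11) keeps the remainders in Lemma 1 small.

**Theorem 1.** For $n^{1/3}\le K\le n^\kappa$ and any uplink satisfying (3),
$$T^*=n+\mathcal V+\tilde O(\varepsilon),\qquad \varepsilon=n^{1/4}+nK^{-3/2}.\tag{12}$$
The upper bound is achieved by a policy with $\frac12\le p_t\le\frac32$.

*Proof:* See Appendix C. ∎

The martingale $w_t$ gives both bounds. It supplies the weights of the policy, and it serves as a dual variable against every other policy, in the spirit of [12].

### B. Downlink Delay of the Power-Controlled Scheme

Now take $U_k=0$, so that $G(x)=\max_kx_k$. Two more lemmas cover small populations and the long-term constraint.

**Lemma 3.** For $2\le K\le n^{2/5}$, under either constraint,
$$\frac L{R_K}\le D^*\le\frac L{R_K}+\tilde O(K+n^{1/4}).$$

*Proof:* See Appendix D. ∎

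**Lemma 4.** For $n^{2/5}\le K\le n^\kappa$, every policy satisfying (P2) has $\mathbb ED_{\max}\ge n+\mathcal V-\tilde O(n^{2/5})$.

*Proof:* See Appendix E. ∎

For $y>0$, define
$$\Psi(y)=\frac1{2y}+\min_{z\in\mathbb R}\{z-y\ln\Phi(z)\}.\tag{13}$$
Since $\Phi(z)\le\frac12e^{-z^2/2}$ for $z\le0$, we have $\Psi(y)\ge\min\{y\ln2,1/(2y)\}>0$. The minimizer solves $\Phi(z)=y\Phi'(z)$, and the usual Gaussian tail expansion gives
$$\Psi(y)=y\ln\frac{\sqrt{2\pi}}y+o(y)\quad(y\to0),\qquad \Psi(y)=\sqrt{2\ln y}+o(1)\quad(y\to\infty).\tag{14}$$

**Theorem 2.** Under either (P1) or (P2), uniformly for $2\le K\le n^\kappa$,
$$D^*=\frac L{R_K}+s\sqrt n\;\Psi\Big(\frac{cK}{s\sqrt n}\Big)+\tilde O(n^{2/5}).\tag{15}$$
If also $K\ge n^{2/5}$, then
$$D^*=\min_{d\in\mathbb N}\big\{d-c\ln\Pr\{D_{\max}^{\rm fix}\le d\}\big\}+\tilde O(n^{2/5}).\tag{16}$$
Under (P1), the error in (16) is $\tilde O(\varepsilon)$.

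*Proof:* See Appendix F. ∎

The probability in (16) is the $K$-th power of the distribution function approximated in [1, Lemma 3]. In effect, the BS can force an unlikely early finish, at a price of $c$ slots per nat of improbability. No policy pays less, up to the stated error.

**Corollary 1.** For $2\le K\le n^\kappa$, the straggler penalty $\Delta^*=D^*-L/R_K$ satisfies:

- (a) $\Delta^*=o(\sqrt n)$ if and only if $K=o(\sqrt n)$.
- (b) If $n^{2/5+\delta}\le K=o(\sqrt n)$ for a fixed $\delta>0$, then $\Delta^*=(1+o(1))\,cK\ln(\sqrt n/K)$.
- (c) If $K/\sqrt n\to\infty$, then $\Delta^*=s\sqrt{2n\ln(K/\sqrt n)}+o(\sqrt n)$.

*Proof:* Combine (15) with (14) and the lower bound on $\Psi$. ∎

For comparison, (21) below gives $\mathbb ED^{\rm fix}_{\max}=n+s\sqrt{2n\ln K}+o(\sqrt n)$ as $K\to\infty$. In regime (c), optimal control therefore serves $K$ users as fast as fixed power serves $K/\sqrt n$ users, up to $o(\sqrt n)$.

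### C. Overall Delay Analysis

We now use the uplink of [1]. Here $U_k$ is defined as in (1), with fixed power, bandwidth $B_{\rm ul}$, and its own SNR law with a density and a finite mean. Let $\mu_u$ and $\sigma_u^2$ be the corresponding moments, and put
$$n_u=\frac S{B_{\rm ul}T_0\mu_u},\qquad s_u=\frac{\sigma_u}{\mu_u}\sqrt{\frac{n_u}n},\qquad \alpha_c=\frac12\Big(1+\frac{s^2}{s_u^2}\Big).$$
The bandwidths are fixed, so $s_u$ and $\alpha_c$ are constants.

**Theorem 3.** Let $K=\lceil n^\alpha\rceil$ with a fixed $\alpha>1/2$. Then $T^*=n+n_u+(g(\alpha)+o(1))\sqrt{n\ln n}$, where
$$g(\alpha)=\begin{cases}s\sqrt{2\alpha-1}+s_u,&\alpha\le\alpha_c,\\[1mm] \sqrt{2\alpha(s^2+s_u^2)},&\alpha\ge\alpha_c.\end{cases}\tag{17}$$
The mean $\mathbb ET^{\rm fix}$ has the same expansion with coefficient $\sqrt{2\alpha(s^2+s_u^2)}$ for every such $\alpha$. Power control lowers the coefficient if and only if $\alpha<\alpha_c$.

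*Proof:* See Appendix G. ∎

**Corollary 2.** Suppose that every iteration uses a policy satisfying (P1), which may depend on earlier iterations. The infimum of the mean overall delay is $T^*\,\mathbb EN$.

*Proof:* Earlier iterations are independent of the current channels, so they act only as a random seed. Each iteration thus has mean at least $T^*$. Repeating a nearly optimal policy approaches this bound. ∎

## IV. Theoretical Results for Rayleigh Fading

Let $\gamma$ be exponential with mean $\rho$, and let $E_1$ be the exponential integral. Integration by parts gives
$$\mu=e^{1/\rho}E_1(1/\rho),\qquad v=\frac1\rho-\frac{\mu+\mu^2}{\rho^2},\qquad b=v+\Big(1-\frac\mu\rho\Big)^2,$$
$$\sigma^2=2e^{1/\rho}\int_1^\infty\frac{\ln x}x\,e^{-x/\rho}\,dx-\mu^2 .$$
The table lists rounded values. The second row is the downlink setting of [1].

| $\rho$ | $\mu$ | $s$ | $c$ | $c/s$ |
|---|---|---|---|---|
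| 1 | 0.596 | 0.704 | 1.30 | 1.84 |
| 200 | 4.75 | 0.256 | 69 | 270 |

By (14) and (15), a large population behaves like one of size $(c/s)K/\sqrt n$. This suggests that power control helps early at low SNR, but only for very long broadcasts at the SNR used in [1]. The theorems are asymptotic, and we report no simulations.

## V. Conclusions

We determined, to second order, how much causal downlink power control can reduce the mean delay in the model of [1]. For polynomially many users, the downlink straggler penalty changes behavior at $K\asymp\sqrt n$. With a fixed-power uplink, the gain of order $\sqrt{n\ln n}$ disappears at $K=n^{\alpha_c}$.

The bounds concern the rate model (1) and policies that do not observe the current uplink. We do not claim that the error exponents are sharp, and Theorem 1 does not cover $K<n^{1/3}$.

## Appendix A: Preliminaries and Proof of Lemma 1

*1) Conventions:* Put $q=\ln n$. For a random scalar or vector $X$, write $\|X\|=(\mathbb E|X|_\infty^q)^{1/q}$. A bar denotes the average over users. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$.

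We use three elementary facts, which remain true when $q$ is multiplied by a constant.

- The maximum of polynomially many variables has norm at most $C$ times their largest norm.
- By Markov's inequality, $|X|_\infty\le\|X\|\ln n$ w.o.p.
- By Cauchy–Schwarz, a variable with polynomially bounded second moment contributes $o(1)$ to an expectation on the complement of a w.o.p. event.

Martingale differences in $\mathbb R$ and in $\mathbb R^K$ satisfy, respectively [13], [14],
$$\Big\|\sum_i\Delta_i\Big\|^2\le q\sum_i\|\Delta_i\|^2,\qquad \mathbb E\Big|\sum_i\Delta_i\Big|_\infty^2\le C\ln K\sum_i\mathbb E|\Delta_i|_\infty^2.\tag{18}$$

*2) Fixed-power estimates:* Let $F(d)=\Pr\{D_1^{\rm fix}\le d\}$, and let $n+x$ be an integer. Since $\ln(1+\gamma)$ has an exponential moment, Bernstein's inequality gives
$$F(n+x)\le e^{-x^2/(Cn)}\ \ (x\le0),\qquad 1-F(n+x)\le e^{-x^2/(C(n+x))}\ \ (x\ge0).\tag{19}$$

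Cramér's theorem [15, Ch. VIII] concerns a standardized sum of $d$ i.i.d. variables with an exponential moment. It states that each tail at $0\le z=o(\sqrt d)$ equals $(1-\Phi(z))\exp(O((1+z^3)/\sqrt d))$. This amounts to shifting $z$ by $O((1+z^2)/\sqrt d)$. Hence
$$F(n+x)=\Phi\Big(\frac{x+O(1+x^2/n)}{s\sqrt n}\Big),\qquad x=o(n).\tag{20}$$
Couple each $D_k^{\rm fix}$ by quantiles to a standard normal $\xi_k$, independently over $k$. Applying (20) on $\{\max_k|\xi_k|\le\ln n\}$ gives
$$\mathbb E\max_k\big|D_k^{\rm fix}-n-s\sqrt n\,\xi_k\big|=\tilde O(1).\tag{21}$$

*3) Proof of Lemma 1:* Put
$$A=\sum_kw_k(a_k-a_0),\qquad A'=\sum_kw_k(a_k^2-b),\qquad \varphi(u)=\sum_kw_k\ln(1+ua_k)-a_0u .$$
By Hoeffding's inequality, $A$ and $A'$ have $L^j$ norms at most $C\sqrt j\,|w|_2$. Also, $|w|_2^2\le|w|_\infty$. We claim that, pointwise,
$$\varphi(u)\le CA^2-\psi(u)/C.\tag{22}$$

Suppose that $|A|\le a_0^2/32$. Jensen's inequality and $x-\ln(1+x)\ge\psi(x)/4$ give
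$$\varphi(u)\le\ln\big(1+(a_0+A)u\big)-a_0u\le Au-\frac{a_0^2}{16}\psi(u)\le\frac{8A^2}{a_0^2}-\frac{a_0^2}{32}\psi(u).$$
The last step is checked separately for $|u|\le1$ and $|u|>1$. If instead $|A|>a_0^2/32$, then $\varphi(u)\le\ln(1+u^+)-a_0u\le C-a_0\psi(u)/2$. This proves (22), and taking expectations gives (4).

Let $C$ be the constant in (22). If $\varphi(u)>0$ and $|A|\le1/(2C)$, then (22) forces $|u|\le C|A|\le1/2$. Taylor's theorem then gives $\varphi(u)\le Au-(b+A')u^2/2+O(|u|^3)$. If $|A|>1/(2C)$, then (22) gives $\varphi(u)\le2C^2|A|^3$. In every case,
$$\varphi(u)\le\frac{A^2}{2b}+O\big(A^2(|A|+|A'|)\big).$$
Since $\mathbb EA^2=v|w|_2^2$, this proves (5).

Finally, $|u^w|\le1/2$ and $\mathbb Eu^w=0$. Clipping changes a number $x$ by at most $16|x|^3$, so $u^w-A/b$ has $L^2$ norm $O(|w|_2^3)$. Therefore
$$\mathbb E\ln(1+u^wa_k)=\frac{\mathbb E[Aa_k]}b-\frac{\mathbb E[A^2a_k^2]}{2b^2}+O(|w|_2^3).$$
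By independence, $\mathbb E[Aa_k]=vw_k$ and $\mathbb E[A^2a_k^2]=bv|w|_2^2+O(w_k^2)$. This proves (6). ∎

## Appendix B: Proof of Lemma 2

Let $V(t,x)=-c\ln\mathbb E\exp(-G(x+sB_{n-t})/c)$. For $t<n$, this function is smooth and solves
$$\partial_tV+\frac{s^2}2\Delta V=\frac\beta2|\nabla V|_2^2 .$$
Its gradient is a weighted average of $\nabla G$, hence a probability vector. So the equation
$$dX_t=s\,dB_t-\beta\nabla V(t,X_t)\,dt,\qquad X_0=0,$$
has a unique strong solution, which extends continuously to $t=n$. Put $w_t=\nabla V(t,X_t)$. Itô's formula gives $dV(t,X_t)=s\,w_t\cdot dB_t-\frac\beta2|w_t|_2^2\,dt$, which proves (9).

By Girsanov's theorem, the law of $X$ is the law of $sB$ reweighted in proportion to $e^{-G(X_n)/c}$. We can compute $\nabla V$ by differentiating either $G$ or the Gaussian kernel. The first way gives (10). The second gives
$$\beta w_t=-\mathbb E\Big[\frac{X_n-X_t}{n-t}\,\Big|\,B_{t'},\ t'\le t\Big].$$

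The density of $X_n$ is a Gaussian density times a log-concave function. For such a density, each coordinate's centered absolute moments of order at least one are at most those of the Gaussian [16, Thm. 5.1]. By symmetry, each coordinate has mean $-\beta n/K$. Hence
$$\big(\mathbb E|X_n|_\infty^{2q}\big)^{1/(2q)}\le C\big(n/K+\sqrt{nq}\big).\tag{23}$$
Given $X_n$, the path is a Brownian bridge. Thus $(X_n-X_t)/(n-t)$ equals $X_n/n$ plus a centered Gaussian vector with coordinate variances at most $s^2/(n-t)$. Conditional Jensen and (23) now give (11). ∎

## Appendix C: Proof of Theorem 1

*1) Lags and coupling:* Put $u_t=p_t-1$ and
$$\zeta_{k,t}=1-\frac{\ln(1+\gamma_{k,t})}\mu,\qquad \eta_{k,t}=\frac{\ln(1+u_ta_{k,t})}\mu,\qquad r_t=\mathbb E[\eta_t\mid\mathcal F_{t-1}].$$
Lemma 1 applies to $r_t$ conditionally on $\mathcal F_{t-1}$, simultaneously for all $w$.

Define $Z_t=\sum_{i\le t}\zeta_i$ and the lag vector $Y_t=Z_t-\sum_{i\le t}\eta_i$. After slot $t$, the sum in (1) equals $\mu(t-Y_{k,t})$. Therefore
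$$Y_{k,t}\le t,\qquad\text{and}\qquad D_k\le t\iff Y_{k,t}\le t-n.\tag{24}$$
We also have
$$-\ln(1+\gamma_{k,t})\le\mu\eta_{k,t}\le\ln(1+p_t).\tag{25}$$
So $\|\zeta_t\|=O(q)$, and $\|\eta_t\|=O(q)$ under (P1). Bound (25) also justifies the uses of Wald's identity below, under either constraint.

Take an integer block length $m$ with $\sqrt n\le m=o(n)$. Put $J=\lfloor n/m\rfloor-3$ and $n_0=Jm$, so that $3m\le n-n_0<4m$. Put $M=\sum_{t\le n_0}(\eta_t-r_t)$.

By [17], a sum of $m$ i.i.d. centered variables with an exponential moment can be coupled to a Brownian motion of the same variance. In this coupling, the error at time $m$ exceeds $C\ln m+x$ with probability at most $Ce^{-x/C}$.

At the end of each block $j\le J$, use fresh seeds to draw each coordinate of the increments of $B$ on that block. Draw it from its conditional law in this coupling, given that user's $\zeta$'s in the block. After time $n_0$, continue $B$ independently of everything else. Adding these seeds to $\mathcal F_t$ preserves both power constraints.

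The block errors are independent and centered, and $J\le m$. Hence (18) gives
$$\|Z_{n_0}-sB_n\|=\tilde O(\sqrt J+\sqrt m)=\tilde O(\sqrt m).\tag{26}$$
The path of $B$ up to $jm$ is $\mathcal F_{jm}$-measurable, and its later increments are independent of $\mathcal F_{jm}$. Writing $\hat w=w_{n_0}$, we obtain
$$\mathbb E[W\mid\mathcal F_{jm}]=w_{jm}\quad(j\le J),\qquad \mathbb E[W\mid\mathcal F_\infty]=\hat w.\tag{27}$$
Put $\omega=(K^{-1}+m^{-1/2})\ln^2n$. By (11), the event $\mathcal E=\{|\hat w|_\infty\le\omega\}\in\mathcal F_{n_0}$ holds w.o.p.

Finally, let $m_0=\lceil(\sqrt n+n/K)\ln^3n\rceil$. For $m=m_0$, the quantities $\sqrt m$, $m/K$ and $\omega m$ are all $\tilde O(\varepsilon)$.

*2) Achievability:* Take $m=m_0$. Let $w^{(j)}$ be the time average of $w_t$ over block $j$, which is known at the end of that block. For $1\le j<J$, use the rule $u^{w^{(j)}}$ throughout block $j+1$. Use $p_t=1$ in the first block and after $n_0$. This policy satisfies (P1) and $\frac12\le p_t\le\frac32$.

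Let $H=\frac\beta2m\sum_{j<J}|w^{(j)}|_2^2$. By Jensen's inequality, $H\le\frac\beta2\int_0^n|w_t|_2^2\,dt$. By (6), coordinatewise,
$$Y_{n_0}-X_n-H\mathbf 1=(Z_{n_0}-sB_n)-M+\beta\int_{n_0-m}^nw_t\,dt+O\Big(\int_0^n|w_t|_\infty^{3/2}dt\Big).$$
In block $j+1$, the moment bound on $A$ gives $\|\eta_{k,t}\|^2\le Cq\|w^{(j)}\|$. So (18) and (11) give $\|M\|=\tilde O(\sqrt m)$. By (11), the last two terms have norms $\tilde O(m/K+\sqrt m)$ and $\tilde O(\varepsilon)$. Together with (26), this yields
$$\|Y_{n_0}-X_n-H\mathbf 1\|=\tilde O(\varepsilon).\tag{28}$$
By (11), (23) and (28), $\|Y_{n_0}\|=O(n/K+\sqrt{nq})$. Thus $|Y_{n_0}|_\infty\le m$ w.o.p.

Let $\Omega=\max_{n_0\le t\le n_0+7m}|Z_t-Z_{n_0}|_\infty$. Its norm is $\tilde O(\sqrt m)$, so $\Omega\le m$ w.o.p. On these two events, the slot $\lceil n+Y_{k,n_0}+\Omega\rceil$ lies in $[n_0,n_0+7m]$, and (24) shows that
$$D_k\le n+Y_{k,n_0}+\Omega+1\qquad\text{for all }k.$$
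In all cases, $D_{\max}$ is at most $n_0$ plus the duration of a fresh fixed-power broadcast. Its second moment is therefore polynomially bounded. By (28) and (9),
$$\mathbb ET\le n+\mathbb EG(X_n)+\mathbb EH+\tilde O(\varepsilon)\le n+\mathcal V+\tilde O(\varepsilon).$$

*3) Two estimates for arbitrary policies:* Consider a policy satisfying (P2) with $\mathbb ED_{\max}\le n+m_0$. We may set $p_t=1$ for $t>D_{\max}$, so that $\sum_{t\ge1}\mathbb Eu_t\le0$. By (24), Wald's identity, and (4) with uniform weights,
$$m_0\ge\mathbb E\bar Y_{D_{\max}}\ge\frac1C\sum_{t\ge1}\mathbb E\psi(u_t)-\frac{C\,\mathbb ED_{\max}}K .$$
This gives the first estimate,
$$\sum_{t\ge1}\mathbb E\psi(u_t)=O(m_0).\tag{29}$$
The second estimate is that, for any block length $m_0\le m=o(n)$,
$$\mathbb E\big[G(X_n)+W\cdot(Y_{n_0}-X_n)\big]\ge\mathcal V-\frac{a_0}\mu\sum_{t\le n_0}\mathbb Eu_t-\tilde O(\sqrt m+\varepsilon).\tag{30}$$

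To prove it, we first bound $M$. For $u\ge0$ we have $\ln^2(1+ua)\le\psi(u)$. For $-1\le u<0$, concavity gives $|\ln(1+ua)|\le|u|\ln(1+\gamma)$. With $\Gamma_t=\max_k\ln(1+\gamma_{k,t})$, it follows that
$$\mu^2|\eta_t|_\infty^2\le\psi(u_t)\ln^4n+\Gamma_t^2\,\mathbb I\{\Gamma_t>\ln^2n\}.$$
The last term has superpolynomially small mean. So (18) and (29) give $\mathbb E|M|_\infty=\tilde O(\sqrt m)$.

Let $I=\int_0^n\mathbb E|w_t|_2^2\,dt$. By (10), the left side of (30) equals
$$\mathbb EG(X_n)+\beta I+\mathbb E[W\cdot(Z_{n_0}-sB_n-M)]-\sum_{t\le n_0}\mathbb E[W\cdot r_t].$$
The third term is $\tilde O(\sqrt m)$, because $|W|_1=1$. For $t$ in block $j$, (27) and (5) give
$$\mathbb E[W\cdot r_t]=\mathbb E[w_{jm}\cdot r_t]\le\frac{a_0}\mu\mathbb Eu_t+\frac\beta2\mathbb E|w_{jm}|_2^2+C\,\mathbb E|w_{jm}|_\infty^{3/2}.$$
Since $w_t$ is a martingale, $\mathbb E|w_t|_2^2$ is nondecreasing. Hence $m\sum_{j\le J}\mathbb E|w_{jm}|_2^2\le I$. By (11), $m\sum_{j\le J}\mathbb E|w_{jm}|_\infty^{3/2}=\tilde O(\varepsilon)$. Now (9) gives (30).

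*4) Converse:* Take $m=m_0$ and a policy satisfying (P1). We may assume that $\mathbb ET\le n+\mathcal V$. Jensen's inequality and (3) give $\mathcal V\le\mathbb EG(sB_n)\le\mathbb EU_1+m$. Also, $G(x)\ge\max_kx_k+\mathbb EU_1$. Hence $\mathbb ED_{\max}\le n+m$, and part 3 applies.

First, $D_{\max}>n-m$ w.o.p. Indeed, if this fails, then (24) gives $\bar Y_{\lfloor n-m\rfloor}\le-m$. But this variable is a martingale term of norm $O(\sqrt n\,q^{3/2})$ minus a drift that is at most $Cn/K$, by (4). It follows that $\mathbb E(D_{\max}-n_0)^+=O(m)$.

Put $D_k'=\max\{D_k,n_0\}$. By (3), $\max_k|U_k-\mathbb EU_1|\le m$ w.o.p. Consequently, w.o.p.,
$$n_0+\max_kU_k\le D_{\max}+\min_kU_k\le T.$$
Replacing $D$ by $D'$ thus leaves $T$ unchanged w.o.p., and it never changes $T$ by more than $n_0$. By convexity,
$$\mathbb ET\ge\mathbb EG(D')-o(1)\ge n+\mathbb E\big[G(X_n)+W\cdot(D'-n\mathbf 1-X_n)\big]-o(1).\tag{31}$$

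By (24), $D_k'\ge n+Y_{k,D_k'}$. Wald's identity gives
$$\mathbb E[\hat w\cdot D'\mid\mathcal F_{n_0}]\ge n+\hat w\cdot Y_{n_0}-\mathbb E\Big[\sum_{t>n_0}\sum_k\hat w_k\,\mathbb I\{D_k\ge t\}\,r_{k,t}\,\Big|\,\mathcal F_{n_0}\Big].$$
Suppose that the weights $\hat w_k\mathbb I\{D_k\ge t\}$ have total mass $\lambda>0$. Normalize them and apply (4). The inner sum is then at most $\lambda\cdot C|\hat w|_\infty/\lambda$, which is at most $C\omega$ on $\mathcal E$. It vanishes for $t>D_{\max}$.

Off $\mathcal E$, we use only $\hat w\cdot D'\ge0$ and $n+\hat w\cdot Y_{n_0}\le2n$. With (27), we conclude that
$$\mathbb E[W\cdot D']\ge n+\mathbb E[W\cdot Y_{n_0}]-O(\omega m).$$
Insert this in (31), and apply (30) with $\mathbb Eu_t\le0$. This gives $\mathbb ET\ge n+\mathcal V-\tilde O(\varepsilon)$. ∎

## Appendix D: Proof of Lemma 3

*1) Lower bound:* For $\nu>0$, maximize $K^{-1}\sum_k\ln(1+p\gamma_k)-\nu p$ over $p\ge0$. The maximizer is symmetric in the SNRs, continuous in $\nu$, and at most $1/\nu$. It tends to infinity as $\nu\to0$. Choose $\nu$ so that this maximizer $p^*$ has mean one. Then $p^*$ gives every user mean rate $R_K$.

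For any policy satisfying (P2), Wald's identity gives
$$L\le R_K\,\mathbb ED_{\max}+\nu\,\mathbb E\sum_{t\le D_{\max}}(p_t-1)\le R_K\,\mathbb ED_{\max}.$$

*2) Perturbing $p^*$:* Put
$$e_k=\frac{\gamma_k\,\mathbb I\{p^*\ge1/2\}}{1+p^*\gamma_k}\in[0,2],\qquad v_K=\tfrac12\mathbb E(e_1-e_2)^2 .$$
Each $v_K$ is positive, because $\gamma$ has a density and $\Pr\{p^*\ge1/2\}>0$. Since $R_K\ge\mu$, (4) gives $\mathbb E\psi(p^*-1)=O(1/K)$. So $v_K\to v$, and $\inf_Kv_K>0$.

Let $\theta\in\mathbb R^K$ satisfy $\sum_k\theta_k=0$ and $|\theta|_1\le1/8$. The power $p^*+\theta\cdot e$ is nonnegative. Exchangeability gives
$$\mathbb E[\theta\cdot e]=0,\qquad \mathbb E[(\theta\cdot e)e_k]=v_K\theta_k,\qquad \mathbb E(\theta\cdot e)^2=v_K|\theta|_2^2 .$$
The perturbation adds $\ln(1+(\theta\cdot e)e_k)$ to the rate of user $k$, and $|(\theta\cdot e)e_k|\le1/2$. That user's mean rate is therefore $R_K+v_K\theta_k+O(|\theta|_2^2)$.

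*3) The policy:* Let $h=\lceil(K^2+\sqrt n)\ln^6n\rceil$ and $t_1=\lfloor L/R_K\rfloor-h$. Let $\Delta_{k,t}$ be the conditional mean rate of user $k$ in slot $t$ minus its realized rate. Define
$$\theta_{k,t}=\frac1{v_K}\sum_{i<t}\frac{\Delta_{k,i}-\bar\Delta_i}{t_1+h-i},\qquad t\le t_1 .$$
Use $p^*+\theta_t\cdot e$ if $t\le t_1$ and $|\theta_t|_1\le1/8$. Otherwise use $p^*$. This policy satisfies (P1), and $\|\Delta_{k,t}\|=O(q)$.

By (18), $\|\theta_{k,t}\|\le Cq^{3/2}(t_1+h-t)^{-1/2}$. Hence w.o.p. $|\theta_t|_1\le1/8$ for all $t\le t_1$. On this event, for $t_1\le t\le t_1+3h$, the sum in (1) equals
$$R_Kt-\Xi-\sum_{i\le t_1}\frac{h(\Delta_{k,i}-\bar\Delta_i)}{t_1+h-i}-\sum_{t_1<i\le t}\Delta_{k,i}+O\Big(\sum_{i\le t_1}|\theta_i|_2^2\Big),$$
where $\Xi=\sum_{i\le t_1}\bar\Delta_i$.

Let $\Omega$ be the maximum over $k$ and $t$ of the total absolute size of the last three terms. By (18), its $L^{q/2}$ norm is $\tilde O(\sqrt h+K)$. Also, $\mathbb E\Xi=0$ and $\|\Xi\|=O(\sqrt n\,q^{3/2})$.

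So w.o.p. the slot $\lceil(L+\Xi+\Omega)/R_K\rceil$ lies in $[t_1,t_1+3h]$, and every user has decoded by then. The second moment of $D_{\max}$ is polynomially bounded, because $p^*$ is used after $t_1$. Taking expectations gives $\mathbb ED_{\max}\le L/R_K+\tilde O(K+n^{1/4})$. ∎

## Appendix E: Proof of Lemma 4

Use the notation of Appendix C with $m=\lceil n^{4/5}\rceil$. Here $m_0=\tilde O(n^{3/5})$, and $\sqrt m$, $\omega m$ and $\varepsilon$ are all $\tilde O(n^{2/5})$. Since $\mathcal V\le m_0$, we may assume that $\mathbb ED_{\max}\le n+m_0$. Then (29) and (30) hold.

On $\{D_{\max}<n_0\}$, (24) gives
$$n_0-D_{\max}\le-\bar Y_{D_{\max}}\le\max_{t\le n_0}|\bar Z_t|+\frac1\mu\sum_{t\le n_0}|u_t|.$$
Since $|u|\le\psi(u)+\sqrt{\psi(u)}$, Cauchy–Schwarz and (29) give $\mathbb E(n_0-D_{\max})^+=\tilde O(\sqrt{nm_0})=\tilde O(m)$. For $\tau=\max\{D_{\max},n_0\}$, it follows that $\mathbb E(\tau-n_0)=\tilde O(m)$.

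The variable $\Omega=\max_{t<n_0}|Z_{n_0}-Z_t|_\infty/\sqrt{n_0-t}$ has norm $\tilde O(1)$. Because $p_t=1$ after $D_{\max}$,
$$\max_kY_{k,\tau}\le D_{\max}-n+\Omega\sqrt{(n_0-D_{\max})^+}.$$
Thus $\mathbb ED_{\max}\ge n+\mathbb E\max_kY_{k,\tau}-\tilde O(\sqrt m)$.

Let $w'=\hat w$ on $\mathcal E$, and let $w'$ be uniform otherwise. Then $|w'|_2^2\le\omega$. Wald's identity and (4) give
$$\mathbb E\max_kY_{k,\tau}\ge\mathbb E[w'\cdot Y_{n_0}]-\frac{a_0}\mu\sum_{t>n_0}\mathbb Eu_t-C\omega\,\mathbb E(\tau-n_0).$$
By (25), (P2) and $\ln^2(1+p)\le p$, the second moment of $|Y_{n_0}|_\infty$ is polynomially bounded. Hence $\mathbb E[w'\cdot Y_{n_0}]=\mathbb E[W\cdot Y_{n_0}]+o(1)$.

For $G(x)=\max_kx_k$ we have $G(X_n)=W\cdot X_n$. So the left side of (30) is exactly $\mathbb E[W\cdot Y_{n_0}]$. Combining these bounds with $\sum_{t\ge1}\mathbb Eu_t\le0$ proves the lemma. ∎

## Appendix F: Proof of Theorem 2

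For $K\le n^{2/5}$, the $\Psi$ term in (15) is $O(K\ln n)$ by (14). So Lemma 3 gives (15).

Let $K\ge n^{2/5}$. Theorem 1 and Lemma 4 give $D^*=n+\mathcal V$, with error $\tilde O(\varepsilon)$ under (P1) and $\tilde O(n^{2/5})$ under (P2). Define
$$f(x)=x-cK\ln\Phi\Big(\frac x{s\sqrt n}\Big),\qquad f_0(x)=x-cK\ln F(n+x),$$
where $f_0$ is restricted to integer $n+x$.

By (19) and its Gaussian analogue, both functions are at least $|x|$ when $|x|\ge m_0$. For negative $x$, this uses $Km_0/n\ge\ln^3n$. Both are at most $m_0/2+2$ at a point within distance one of $m_0/2$. Their minima are therefore attained in $[-m_0,m_0]$.

Put $f_*=\min f$. Restricting the expectation in (8) to $\{s\max_kB_{k,n}\le x\}$ gives $\mathcal V\le f_*$. Integration by parts gives
$$e^{-\mathcal V/c}=\frac1c\int_{\mathbb R}e^{-f(x)/c}\,dx\le\Big(\frac{2m_0}c+2\Big)e^{-f_*/c}.$$
Hence $\mathcal V=f_*+O(\ln n)$.

By (13),
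$$f_*=s\sqrt n\,\Psi\Big(\frac{cK}{s\sqrt n}\Big)-\frac{\beta n}{2K}.$$
By (7), $L/R_K=n-\beta n/(2K)+O(nK^{-3/2})$. This proves (15).

For $|x|\le2m_0$, (20) gives
$$f(x+\delta)-\delta\le f_0(x)\le f(x-\delta)+\delta,\qquad \delta=O(1+m_0^2/n)=\tilde O(\varepsilon).$$
Increasing the argument by at most one increases $f$ by at most one, so the integer restriction costs at most one. Thus $\min f_0=f_*+\tilde O(\varepsilon)$. Since $\Pr\{D^{\rm fix}_{\max}\le d\}=F(d)^K$, this proves (16). ∎

## Appendix G: Proof of Theorem 3

Put $\ell=\sqrt{n\ln n}$ and $x_0=\sqrt{2\alpha-1}$. Applying (21) to the uplink gives, uniformly in $x$,
$$G(x)=n_u+\mathbb E\max_k(x_k+s_u\sqrt n\,\xi_k)+\tilde O(1).$$
The expected maximum of $j$ independent standard normals is $(1+o(1))\sqrt{2\ln j}$. So both $\mathbb EG(sB_n)$ and, by (21), $\mathbb ET^{\rm fix}-n$ equal
$$n_u+\Big(\sqrt{2\alpha(s^2+s_u^2)}+o(1)\Big)\ell .$$
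By Theorem 1, it remains to evaluate $\mathcal V$.

*1) Lower bound:* Fix $0\le x<x_0$. The number of users with $B_{k,n}\ge x\ell$ is binomial with mean $n^{\alpha-x^2/2+o(1)}$. This mean exceeds $n^{1/2+\delta}$ for some $\delta>0$. If the count is at least half its mean, then
$$G(sB_n)\ge n_u+\big(sx+s_u\sqrt{2\alpha-x^2}-o(1)\big)\ell .$$

The complementary event has probability at most $\exp(-n^{1/2+\delta}/8)$. On it, we use $G(sB_n)\ge n_u+s\bar B_n-\tilde O(1)$. By Cauchy–Schwarz, its contribution to $\mathbb Ee^{-(G(sB_n)-n_u)/c}$ is at most $\exp(O(\sqrt n)-n^{1/2+\delta}/16)$. This is negligible compared with $e^{-O(\ell)}$. Hence
$$\liminf_{n\to\infty}\frac{\mathcal V-n_u}\ell\ge\sup_{0\le x<x_0}\big\{sx+s_u\sqrt{2\alpha-x^2}\big\}.$$
The unconstrained maximizer is $s\sqrt{2\alpha/(s^2+s_u^2)}$. It is at most $x_0$ exactly when $\alpha\ge\alpha_c$. So the supremum equals $g(\alpha)$.

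*2) Upper bound:* For $\alpha\ge\alpha_c$, use $\mathcal V\le\mathbb EG(sB_n)$.

For $\alpha<\alpha_c$, let $\mathcal A=\{\max_kB_{k,n}\le x_0\ell\}$. Then $-\ln\Pr\{\mathcal A\}=O(Kn^{-x_0^2/2})=O(\sqrt n)$. Jensen's inequality gives
$$\mathcal V\le\mathbb E[G(sB_n)\mid\mathcal A]+O(\sqrt n).$$
Put $\vartheta=\sqrt{(\ln n)/n}$. Since $s/s_u>x_0$, on $\mathcal A$ we have
$$e^{\vartheta sB_{k,n}/s_u}\le n^{(s/s_u-x_0)x_0}\,e^{\vartheta x_0B_{k,n}}.$$
The coordinates are independent, and each condition in $\mathcal A$ has probability at least $1/2$. So the conditional mean of the left side is at most $2n^{sx_0/s_u-x_0^2/2}$. Also, $\mathbb Ee^{\vartheta\sqrt n\xi_k}=n^{1/2}$. Bounding a maximum by a log-sum-exp gives
$$\mathbb E[G(sB_n)\mid\mathcal A]-n_u\le\frac{s_u}\vartheta\ln\Big(2K\,n^{sx_0/s_u-x_0^2/2+1/2}\Big)+\tilde O(1)=(sx_0+s_u+o(1))\ell .$$
This proves (17).

Finally, Cauchy–Schwarz gives $sx_0+s_u\le\sqrt{2\alpha(s^2+s_u^2)}$, with equality only at $\alpha=\alpha_c$. ∎
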